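# Must the Whole Planning Tree Be Accurate? A Short Proof That Probably Approximately Aligned Policies Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Berdoz and Wattenhofer showed that an accurate world model yields a policy that nearly maximizes discounted social welfare, at a sampling cost independent of the number of states. Their proof, like the classical analysis of sparse sampling, compares estimates with optimal values throughout a random lookahead tree. We give a proof of about one page that controls the fluctuations of the root alone. It evaluates every policy against the *mean output of the planner*, and it needs neither the optimal value function nor a union bound over the tree. We obtain the full existence theorem under a weaker assumption on the world model. A further short calculation recovers the original explicit guarantees for the original policy.

## 1 Introduction

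A formal guarantee for an agent that makes social decisions is most useful when it is easy to check. Berdoz and Wattenhofer [1] established such a guarantee for an agent that simulates the future with an imperfect model and asks a random panel of citizens to rate the simulated outcomes. If the model is accurate enough, the agent is *probably approximately aligned* (PAA), however large the state space is.

Their argument extends the analysis of sparse sampling by Kearns, Mansour and Ng [8]. It proves a tail bound for power means in five cases and splits the error at each node into six terms. It then propagates both errors and failure probabilities up the tree, and converts accurate action values into a good policy. Since the tree grows with the sample size, that size must finally be extracted from an implicit inequality.

The agent, however, acts only at the root. Do we need to know that the rest of the tree is accurate? We show that we do not. It is enough that each subtree is distributed like a full tree with its last level removed. This has three consequences:

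- **We give a short, complete proof of the existence theorem** [1, Theorem 2]. It consists of one lemma and a telescoping sum (Appendices A.1 and A.2), and cites only three textbook inequalities.
- **We weaken the hypothesis.** The admissible KL divergence of the world model grows by a factor $4/(1-\gamma)^2$, where $\gamma$ is the discount factor.
- **We recover the explicit guarantees** [1, Theorem 3 and Corollary 4] with their original constants (Appendix A.3). The existence proof does not depend on this part.

## 2 Background

### 2.1 Social welfare

We use the setting of [1]. Each member of a society $\mathcal I=\{1,\dots,N\}$ has a utility $u_i:\mathcal S\to[U_{\min},U_{\max}]$ on a state space $\mathcal S$. We assume $0<U_{\min}<U_{\max}$, with $U_{\min}=0$ also allowed when $q=1$ below. All functions and kernels are measurable.

Fix $q\in\mathbb R$. Let $\phi(x)=x^q$ if $q\ne0$, and $\phi(x)=\ln x$ if $q=0$. The welfare of a list $I$ of individuals is the power mean

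$$W_q(\mathbf u(s);I)=\phi^{-1}\Big(\frac1{|I|}\sum_{i\in I}\phi(u_i(s))\Big).$$

We write $w(s)=W_q(\mathbf u(s);\mathcal I)$ and set

$$R=|\phi(U_{\max})-\phi(U_{\min})|,\qquad \ell=\min_{[U_{\min},U_{\max}]}|\phi'|>0,\qquad \rho=R/\ell .$$

By the mean value theorem, $\phi^{-1}$ is $(1/\ell)$-Lipschitz on $\phi([U_{\min},U_{\max}])$.

### 2.2 Social dynamics

A social Markov decision process (SMDP) adds a finite action set $\mathcal A$, a transition kernel $p$ and a discount factor $\gamma\in[0,1)$. The value of a policy $\pi$ is

$$\mathcal W^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t w(s_{t+1}),$$

where $s_0=s$, the action $a_t$ is chosen by $\pi$, and $s_{t+1}\sim p(\cdot|s_t,a_t)$. Let $\Delta U=U_{\max}-U_{\min}$ and $\Delta\mathcal W=\Delta U/(1-\gamma)$.

The agent does not know $p$. It samples from a world model $\hat p$, whose error is

$$d=\sup_{s,a}D_{KL}\big(p(\cdot|s,a)\,\|\,\hat p(\cdot|s,a)\big).$$

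It replaces $w$ by $\hat w(s)=W_q(\mathbf u(s);I_n)$, where $I_n$ is a random panel of $n$ assessors. We use only the following property of the panel.

**(P)** Panel averages are unbiased for population averages. The panel is a function of $m$ independent draws, and changing one draw replaces at most one assessor.

Uniform sampling with replacement satisfies (P) with $m=n$, which suffices for the existence theorem. A uniform $n$-element subset, as used in [1], satisfies it with $m=\min(n,N-n)$ (Appendix A.3).

### 2.3 Classical inequalities

Call $Z$ *$\sigma$-sub-Gaussian* if $\mathbb E e^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. This implies $\operatorname{Var}Z\le\sigma^2$.

- **Bounded differences** ([12]; [2, proof of Theorem 6.2]). If $Z$ is a function of independent inputs, and changing input $j$ changes $Z$ by at most $c_j$, then $Z$ is $\sigma$-sub-Gaussian with $\sigma^2=\frac14\sum_jc_j^2$.
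- **Maximal inequality** [2, Section 2.5]. If $Z_1,\dots,Z_k$ are $\sigma$-sub-Gaussian, independent or not, then $\mathbb E\max_j(Z_j-\mathbb EZ_j)\le\sigma\sqrt{2\ln k}$.
- **Pinsker's inequality** [2, Theorem 4.19]. If $f$ takes values in an interval of length $D$, then $|\mathbb E_\mu f-\mathbb E_\nu f|\le D\sqrt{D_{KL}(\mu\|\nu)/2}$.

## 3 Results

### 3.1 Existence of aligned policies

**Definition** (Aligned policies [1]). A policy $\pi$ is *$\delta$-$\varepsilon$-PAA* if, for each state $s$, with probability at least $1-\delta$,

$$\mathcal W^\pi(s)\ge\sup_{\pi'}\mathcal W^{\pi'}(s)-\varepsilon. \tag{1}$$

It is *$\varepsilon$-AA* (approximately aligned) if this holds with $\delta=0$. It is *computable* if the numbers of model calls and utility reports per decision are bounded independently of $|\mathcal S|$.

A randomized planner, rerun at every decision, defines a stochastic policy whose value averages over the planner's randomness. This is how [1] obtains $\delta=0$. For $\delta>0$ one can also ask for a *seedwise* guarantee. Here one fixes the independent random seeds $\omega=(\omega_0,\omega_1,\dots)$ of the successive runs, and requires the resulting deterministic policy to satisfy (1) with probability at least $1-\delta$ over $\omega$. We prove both versions.

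**Theorem 1** (Existence). *Consider an SMDP with $q\in\mathbb R$, and let $\varepsilon>0$ and $0\le\delta<1$. If*

$$d<\frac{\varepsilon^2(1-\gamma)^2}{2\Delta\mathcal W^2}, \tag{2}$$

*then there is a computable policy that is $\varepsilon$-AA, and hence $\delta$-$\varepsilon$-PAA. For $\delta>0$, it can be chosen to satisfy the seedwise guarantee as well.*

The hypothesis of [1, Theorem 2] is $d<\varepsilon^2(1-\gamma)^4/(8\Delta\mathcal W^2)$, which implies (2).

### 3.2 Near-optimal planning

We use the planner of [1]. Given positive integers $H,K,C,n$, set $\hat V^0=0$ and

$$\hat Q^h(s,a)=\frac1K\sum_{k=1}^K\hat w(x_k)+\frac\gamma C\sum_{j=1}^C\hat V^{h-1}(y_j),\qquad \hat V^h(s)=\max_a\hat Q^h(s,a). \tag{3}$$

Every call draws its own independent states $x_k,y_j\sim\hat p(\cdot|s,a)$. The calls form a tree, which is evaluated by a single panel drawn independently of it. At each decision, the policy $\hat\pi$ draws a new tree and panel and plays a maximizer of $\hat Q^H(s,\cdot)$, breaking ties in a fixed order.

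Define

$$B=\Delta\mathcal W\sqrt{2d}+\frac{\rho\sqrt m}{n}+\gamma^H\Delta U,\qquad
\sigma^2=\frac14\left(\frac{\Delta U^2}{K}+\frac{\gamma^2\Delta\mathcal W^2}{C}+\frac{m\rho^2}{n^2(1-\gamma)^2}\right).$$

**Theorem 2** (Welfare loss of the planner). *For every panel satisfying (P), every policy $\pi'$ and every state $s$,*

$$\mathcal W^{\pi'}(s)-\mathcal W^{\hat\pi}(s)\le\frac{B+\sigma\sqrt{2\ln|\mathcal A|}}{1-\gamma}. \tag{4}$$

Theorem 1 follows by taking the parameters large. The proof of Theorem 2 uses two deterministic functions, obtained by averaging over both tree and panel:

$$v(s)=\mathbb E\hat V^H(s),\qquad \bar Q(s,a)=\mathbb E\hat Q^H(s,a).$$

The agent never computes them. They have the following properties.

**Lemma 3** (The root estimate).

1. *Each $\hat Q^H(s,a)$ is $\sigma$-sub-Gaussian.*
2. *The residuals $\eta(s,a)=\mathbb E_{s'\sim p(\cdot|s,a)}[w(s')+\gamma v(s')]-\bar Q(s,a)$ all lie in one interval of length $B$.*

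Now consider the gap $g(s,a)=v(s)-\bar Q(s,a)$. Up to the residuals, the value of any policy is $v$ minus the discounted sum of the gaps it incurs. Gaps are nonnegative, so no policy does much better than $v$. The expected gap of the planner's action is at most the expected maximum of $|\mathcal A|$ centered estimates, so the planner does not do much worse than $v$. Appendices A.1 and A.2 give the full proofs.

### 3.3 Explicit parameters

**Corollary 4.** *Let $|\mathcal A|\ge2$, $0<\delta\le1$ and*

$$0<\beta\le\frac{(1-\gamma)^2}{6}\Big(\varepsilon-\frac{\Delta\mathcal W\sqrt{2d}}{1-\gamma}\Big).$$

*Let the panel be a uniform $n$-element subset of $\mathcal I$, and suppose that*

$$\gamma^H\Delta U\le\beta,\qquad K\ge\frac{\Delta U^2}{\beta^2}\ln\frac{2|\mathcal A|}{\delta},\qquad C\ge\frac{\gamma^2K}{(1-\gamma)^2},\qquad n\ge N\Big(1+\frac{\Delta U^2N}{2K\rho^2}\Big)^{-1}.$$

*Then $\hat\pi$ is $\varepsilon$-AA. For each $s$, it also satisfies (1) seedwise with probability at least $1-\delta$.*

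We chose this form for comparison with [1, Theorem 3 and Corollary 4], which it implies (Appendix A.3). Applying (4) directly gives smaller trees. Under the hypothesis of [1], the model contributes less than $\varepsilon/2$ to (4), so the $\varepsilon$-AA guarantee needs only

$$C=O\Big(\frac{\Delta U^2\ln|\mathcal A|}{(1-\gamma)^4\varepsilon^2}\Big).$$

For $\gamma$ near 1, the width prescribed in [1] is larger by a factor of order at least $H/(1-\gamma)^2$.

## 4 Related work

**Aligned policies.** The model, the planner and the existence theorem are due to Berdoz and Wattenhofer [1], and we know of no other published proof. One could try to shorten it by combining the simulation lemma [9] with the main theorem of [8]. That would leave the tree analysis inside the citation, and the dependence created by a shared panel would still need treatment.

**Sampled trees.** The level-by-level analysis of [8] remains in use, for example in recent work on graph-based planning [11]. Closer to our approach are studies of the mean of a recursive estimator. Broadie and Glasserman [3] use the upward bias of a random tree, and Chang et al. [4] bound the bias of an adaptive one. Grill, Valko and Munos [5] track bias and sub-Gaussian fluctuation separately, by induction over the tree. These works compare the estimate with the optimal value, a step that our proof omits.

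**Residual arguments.** Our telescoping identity is the standard one behind potential-based shaping [13] and the performance difference lemma [7]. Comparing consecutive horizons is familiar from rolling-horizon control [6]. Our model term is the usual simulation-lemma step [9], and the overestimation of a selected action is known as the optimizer's curse [14]. What we add is the choice of the planner's own mean output as the potential. This reduces the entire analysis, including the shared panel, to Lemma 3.

## 5 Limitations and future work

As in [1], the cost per decision is exponential in $H$, the model must be accurate uniformly over states and actions, and $q=\pm\infty$ is excluded. The proof uses fresh randomness at each decision, so it does not cover a permanent panel. We do not claim that (2) is sharp. We also do not treat the separate result on safeguarding black-box policies [1, Theorem 8]. It would be interesting to extend the argument to adaptive planners, whose subtrees are not sampled independently.

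## 6 Conclusion

Computable aligned policies exist because the planner's root estimates are concentrated and their means nearly satisfy a Bellman equation. These two facts give a shorter proof, a weaker requirement on the world model and a narrower planning tree.

## A Proofs

### A.1 The root estimate

**Proof of Lemma 3.** Number the levels of the tree $0,\dots,H-1$, starting at the root. Averages and maxima are monotone and commute with adding a constant. Hence (3) has the following deterministic property.

**(M)** If, for each $t$, the rewards at level $t$ change by amounts in $[\alpha_t,\alpha_t']$, then the root values change by amounts in $[\sum_t\gamma^t\alpha_t,\sum_t\gamma^t\alpha_t']$.

In particular, comparison with zero rewards shows that, for each $h$, all possible values of $\hat V^h$ lie in one interval of length at most $\Delta\mathcal W$.

*Part 1.* The estimate $\hat Q^H(s,a)$ is a function of $K+C+m$ independent inputs:

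- the $K$ states $x_k$, each of which can change it by at most $\Delta U/K$;
- the $C$ subtrees, each including its root $y_j$, each of which can change it by at most $\gamma\Delta\mathcal W/C$;
- the $m$ panel draws. Each can change $\hat w$ by at most $R/(\ell n)=\rho/n$ at every state, and so, by (M), can change the estimate by at most $\rho/(n(1-\gamma))$.

The bounded differences inequality gives the claim.

*Part 2.* Write $\mathbb E_p$ and $\mathbb E_{\hat p}$ for expectations over the successor of $(s,a)$. The tree is independent of the panel, so (3) gives $\bar Q(s,a)=\mathbb E_{\hat p}[\mathbb E\hat w+\gamma\,\mathbb E\hat V^{H-1}]$. Therefore

$$\eta(s,a)=(\mathbb E_p-\mathbb E_{\hat p})[w+\gamma v]+\mathbb E_{\hat p}[w-\mathbb E\hat w]+\gamma\,\mathbb E_{\hat p}[\mathbb E\hat V^H-\mathbb E\hat V^{H-1}].$$

The function $w+\gamma v$ takes values in an interval of length $\Delta U+\gamma\Delta\mathcal W=\Delta\mathcal W$. By Pinsker's inequality, the first term has absolute value at most $\Delta\mathcal W\sqrt{d/2}$.

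At a fixed state $x$, the panel average $\phi(\hat w(x))$ has mean $\phi(w(x))$ and standard deviation at most $R\sqrt m/(2n)$, by (P) and bounded differences. Since $\phi^{-1}$ is $(1/\ell)$-Lipschitz, the second term has absolute value at most $\rho\sqrt m/(2n)$.

Setting the last level of rewards to zero turns $\hat V^H(x)$ into a copy of $\hat V^{H-1}(x)$. By (M), the third term lies in $[\gamma^HU_{\min},\gamma^HU_{\max}]$.

These three intervals do not depend on $(s,a)$, and their lengths sum to $B$. ∎

### A.2 Existence of PAA and AA policies

**Proof of Theorem 2.** Let $g(s,a)=v(s)-\bar Q(s,a)$. Since $\hat V^H(s)\ge\hat Q^H(s,a)$, we have $g\ge0$. As $v$ is bounded, telescoping gives, for every policy $\pi$ (stationary or not),

$$\begin{aligned}
\mathcal W^\pi(s)-v(s)&=\mathbb E_s^\pi\sum_{t\ge0}\gamma^t\big(w(s_{t+1})+\gamma v(s_{t+1})-v(s_t)\big)\\
&=\mathbb E_s^\pi\sum_{t\ge0}\gamma^t\big(\eta(s_t,a_t)-g(s_t,a_t)\big).
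\end{aligned}$$

Subtract this from the same identity for $\pi'$. By Lemma 3(2) and $g\ge0$,

$$\mathcal W^{\pi'}(s)-\mathcal W^\pi(s)\le\frac B{1-\gamma}+\mathbb E_s^\pi\sum_{t\ge0}\gamma^tg(s_t,a_t). \tag{5}$$

Let $\hat a$ be the action returned by a run of the planner at a state $x$. Then $v(x)=\mathbb E\hat Q^H(x,\hat a)$, so Lemma 3(1) and the maximal inequality give

$$\mathbb E\,g(x,\hat a)=\mathbb E\big[\hat Q^H(x,\hat a)-\bar Q(x,\hat a)\big]\le\mathbb E\max_a\big[\hat Q^H(x,a)-\bar Q(x,a)\big]\le\sigma\sqrt{2\ln|\mathcal A|}.$$

Each run uses fresh randomness, so under $\hat\pi$ this bound holds at every time $t$, conditionally on $s_t$. Substituting it into (5) proves (4). ∎

**Proof of Theorem 1.** Sample the panel with replacement and take $K=C=n=m$. As $H,n\to\infty$, the right side of (4) tends to $\Delta\mathcal W\sqrt{2d}/(1-\gamma)$, which is less than $\varepsilon$ by (2). Thus $\hat\pi$ is $\varepsilon$-AA for some finite $H$ and $n$ that depend on neither $|\mathcal S|$ nor $N$.

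A decision expands $\sum_{t<H}(C|\mathcal A|)^t$ nodes. Each uses at most $|\mathcal A|(K+C)$ model calls and $|\mathcal A|Kn$ utility reports, so $\hat\pi$ is computable.

For the seedwise claim, apply (5) to the policy with seeds $\omega$. Its last term is nonnegative, and its mean over $\omega$ was bounded above. By Markov's inequality, (4) holds seedwise with $\sigma/\delta$ in place of $\sigma$, with probability at least $1-\delta$. The same limit applies. ∎

### A.3 The original parameters

**Uniform subsets satisfy (P).** Unbiasedness follows from symmetry. Let $m=\min(n,N-n)$. For $j\le m$, draw $t_j$ independently and uniformly from $\{j,\dots,N\}$, and let $\tau_j$ swap $j$ and $t_j$. Then $\tau_1\circ\dots\circ\tau_m(\{1,\dots,m\})$ is a uniform $m$-element subset, by the Fisher–Yates shuffle [10]. Take this set or its complement as the panel.

The set $J=\tau_{j+1}\circ\dots\circ\tau_m(\{1,\dots,m\})$ contains $j$, so $\tau_j(J)\supseteq J\setminus\{j\}$ for every value of $t_j$. Changing $t_j$ therefore replaces at most one assessor.

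**Proof of Corollary 4.** Put $L=\ln(2|\mathcal A|/\delta)>1$. Since $m\le2n(N-n)/N$, the hypotheses give

$$\frac{m\rho^2}{n^2}\le2\rho^2\Big(\frac1n-\frac1N\Big)\le\frac{\Delta U^2}K,\qquad \frac{\gamma^2\Delta\mathcal W^2}{C}\le\frac{\Delta U^2}{K}\le\frac{\beta^2}L .$$

Hence $B\le\Delta\mathcal W\sqrt{2d}+2\beta$ and $\sigma\sqrt{2L}\le\sqrt{3/2}\,\beta/(1-\gamma)$. It follows that

$$\frac{B+3\sigma\sqrt{2L}}{1-\gamma}\le\frac{\Delta\mathcal W\sqrt{2d}}{1-\gamma}+\frac{6\beta}{(1-\gamma)^2}\le\varepsilon, \tag{6}$$

and $\hat\pi$ is $\varepsilon$-AA by Theorem 2.

For the seedwise claim, let $\xi_t=\max_a|\hat Q^H(s_t,a)-\bar Q(s_t,a)|$ in the run at time $t$. The maximal inequality and the greedy choice give

$$v(s_t)\le\max_a\bar Q(s_t,a)+\sigma\sqrt{2L}\le\bar Q(s_t,a_t)+2\xi_t+\sigma\sqrt{2L}.$$

By (5), the loss with seeds $\omega$ is at most $(B+\sigma\sqrt{2L}+2\xi)/(1-\gamma)$, where $\xi=(1-\gamma)\sum_t\gamma^t\,\mathbb E[\xi_t\mid\omega]$. For $\lambda>0$, Jensen's inequality and Lemma 3(1), applied conditionally on $s_t$, give

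$$\mathbb Ee^{\lambda\xi}\le(1-\gamma)\sum_t\gamma^t\,\mathbb Ee^{\lambda\xi_t}\le2|\mathcal A|e^{\lambda^2\sigma^2/2}.$$

Markov's inequality with $\lambda=\sqrt{2L}/\sigma$ shows that $\xi\le\sigma\sqrt{2L}$ with probability at least $1-\delta$. Now apply (6). ∎

**Comparison with [1, Theorem 3 and Corollary 4].** We may assume $|\mathcal A|\ge2$ and $\varepsilon<\Delta\mathcal W$, since otherwise every policy is $\varepsilon$-AA. The conditions on $H$ and $C$ in those statements are the same as ours. It remains to check $\beta$, $K$ and $n$.

*The value of $\beta$.* Both statements use

$$\beta\le\frac{(1-\gamma)^2}{8}\Big(\varepsilon-\frac{\Delta\mathcal W\sqrt{8d}}{(1-\gamma)^2}\Big).$$

This is admissible in our Corollary 4, and it implies $\beta<\Delta U$.

*The value of $K$.* Their formulas contain an $(H-1)$-th root and so presuppose $H\ge2$; ours also covers $H=1$. Their Theorem 3 requires, for a positive integer $k$,

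$$\frac{K\beta^2}{\Delta U^2}\ge\ln\frac{24k}\delta+(H-1)\ln\frac{(H-1)|\mathcal A|\Delta U^2}{\beta^2}\ge\ln\frac{2|\mathcal A|}\delta .$$

Their corollary replaces $24k/\delta$ by $12\Delta U/\beta$, which gives our condition with $\delta=1$.

*The value of $n$.* Their condition is ours with $\rho^{-2}$ replaced by a quantity $\Gamma=\tilde\ell^{\,2}/R^2$. Writing $a=U_{\min}$ and $b=U_{\max}$, their definition reads

$$\tilde\ell=(1-2^q)b^{q-1},\quad \frac1{b+\beta},\quad \frac{qa^q}{b+(1-q)\beta},\quad 1,\quad \frac{qa^q}{b+q\beta}$$

for $q<0$, $q=0$, $0<q<1$, $q=1$ and $q>1$, respectively. In each case $\tilde\ell\le\ell$. This is immediate for $q\in\{0,1\}$. For $q<0$ it follows from $1-2^q\le|q|$, and in the remaining cases from $qx^{q-1}\ge qa^q/b$ on $[a,b]$. Hence $\Gamma\le\rho^{-2}$, and their condition on $n$ implies ours. ∎
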